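\documentclass[11pt,onecolumn]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\noindent{\em Proof.} }{\hfill$\Box$\vspace{0.1in}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{On the approximability of scheduling with job-dependent time restrictions: a PTAS for parallel machines with common servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Braun, Chung and Graham \cite{BCG14} introduced single-processor scheduling with time restrictions. Each job uses one of $B$ resource units, and the unit then takes one unit of time to be renewed. The known approximation schemes require this renewal time to be the same for all jobs. We let it depend on the job, and we let $k$ processors share the units. The resulting model contains the classical problem $P,S||C_{\max}$ of nonpreemptive scheduling on identical machines whose sequence-independent setups are performed by common servers. To our knowledge, only constant-factor approximations were known for that problem when the number of machines is arbitrary, even with one server. We give a deterministic polynomial time approximation scheme (PTAS), with both $k$ and $B$ part of the input. The main tool is a dynamic program that keeps track of only a random sample of the running jobs.

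\vskip 2mm\noindent\textbf{Keywords:} Time restrictions; Parallel machines; Common servers; Approximation scheme
\vskip 2mm\noindent\textbf{Mathematics Subject Classification:} 90B35, 68W25, 90C27
\end{abstract}

\section{Introduction}
In \textit{scheduling with time restrictions}, due to Braun, Chung and Graham \cite{BCG14}, jobs with execution times $s_j$ are run one after another on a single processor. At most $B$ jobs may meet any time interval of unit length, and the makespan is to be minimized. Zhang, Chen, Chen and Chen \cite{ZCCC17} view the restriction as a resource constraint. A job takes one of $B$ units when it starts, and that unit becomes usable again one time unit after the job ends.

From this viewpoint it is natural to give each job its own renewal time $p_j$, and to let $k$ identical processors draw on the same $B$ units. Job $j$ then holds a processor for time $s_j$ and a unit for time $s_j+p_j$. Now call the processors \emph{servers}, the units \emph{machines}, $s_j$ a \emph{setup time} and $p_j$ a \emph{processing time}. If the makespan includes the final renewals, we have arrived at $P,S||C_{\max}$, the problem of scheduling identical parallel machines with common servers \cite{KW97,HPS00,BDKKW02,WK10}. For one server and equal $p_j$, this connection was pointed out by Benmansour, Braun and Hanafi \cite{BBH19}.

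The case of a common renewal time is well understood. Braun, Chung and Graham \cite{BCG14,BCG16} analyzed arbitrary permutations and the LPT rule, and Zhang et al.\ \cite{ZYCC17} reached the asymptotic ratio $5/4$ for $B\geq 5$. In \cite{ZCCC17} the problem is shown to be NP-hard for $B=2$ and to have a PTAS for constant $B$. Jaykrishnan and Levin \cite{JL21} then obtained an efficient PTAS for arbitrary $B$, which also covers several processors that each have their own $B$-constraint. Much less is known when $p_j$ varies. With one server, the problem is strongly NP-hard for unit setups \cite{KW97}, and also for two machines and equal setups \cite{HPS00}. For arbitrary times and an arbitrary number of machines, the only guarantees we know of are constant ratios of list scheduling rules. Constant ratios have also been proved for the related models with dedicated machines \cite{GSS00} and with unloading operations \cite{HW26}.

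We prove that $P,S||C_{\max}$ has a PTAS when the numbers of servers and machines are both part of the input (Theorem \ref{thm:ptas}). By strong NP-hardness, a fully polynomial scheme is impossible unless P$\,=\,$NP. The theorem holds for every objective $\max_j(t_j+h_j)$, where $t_j$ is the start time of job $j$ and $h_j\geq0$ is given. It therefore also covers the makespan of \cite{BCG14}, which ignores the final renewals. For any fixed number of resource types, of which a job takes at most one unit each when it starts, we obtain a scheme with an additional additive error of twice the longest holding time (Theorem \ref{thm:core}).

The dynamic program of \cite{ZCCC17} records the last $B$ jobs and the number of scheduled jobs of each size. Here $B$ is unbounded and there are logarithmically many time scales, so neither can be recorded. We instead mark jobs at random and enforce scaled-down capacities on the marked jobs only. This gives a stochastic problem with polynomially many states. We show that even an adaptive strategy gains little from the inaccuracy of the sample, and we turn an optimal strategy into a feasible schedule. Long jobs cannot be treated approximately in this way. They are handled by a structure theorem that divides a schedule into a constant number of parts with constant available capacities.

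Several ingredients are borrowed. Random marking is in the spirit of approximate counting \cite{M78}, and we derandomize it by conditional expectations \cite{R88}. Random placement followed by repair is used in \cite{ADS26} for jobs whose demands are all small. We also use the removal of a band of medium sizes \cite{SW98}, a form of linear grouping \cite{FL81}, the enumeration of logarithmically many class weights \cite{CK05}, and dual approximation \cite{HS87}.

Section 2 defines the problem and collects basic facts. Section 3 presents the dynamic program, Section 4 proves the structure theorem, and Section 5 combines them into the PTAS. Section 6 concludes.

\section{Problem description}
We first describe a more general model. There are $n\geq2$ jobs and $r$ \emph{pools}, and pool $i$ consists of $B_i$ identical units. We may assume that $B_i\leq n$. When we pass to a subset of the jobs, $n$ keeps its original value. Job $j$ has rational \emph{holding times} $q_{ij}\geq0$, and it \emph{needs} pool $i$ if $q_{ij}>0$. A pool of capacity zero may not be needed by any job and is ignored.

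A schedule gives the jobs start times $t_j\geq0$. The interval $[t_j,t_j+q_{ij})$ is the \emph{holding} of job $j$ in pool $i$, and the \emph{load} $L_i(t)$ is the number of holdings in pool $i$ that contain $t$. The schedule is \emph{feasible} if $L_i(t)\leq B_i$ for all $i$ and $t$. Equivalently, the holdings can be assigned to units so that those on the same unit are disjoint. A set of jobs \emph{fits in length $C$} if it has a feasible schedule whose start times and holdings all lie in $[0,C]$.

The \emph{server problem} has two pools, with $B_1=k\geq 1$ servers and $B_2=B\geq 1$ machines. Job $j$ is given by nonnegative integers $s_j,p_j,h_j$. Its holding times are $q_{1j}=s_j$ (the setup) and $q_{2j}=q_j:=s_j+p_j$. We seek a feasible schedule minimizing $\max_j(t_j+h_j)$, and write $OPT$ for the minimum. Taking $h_j=q_j$ gives $P,S||C_{\max}$. Taking $k=1$, equal $p_j$ and $h_j=s_j$ gives scheduling with time restrictions.

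The \emph{list} of a schedule orders its jobs by start time, with ties broken arbitrarily. If $B_i+1$ holdings in pool $i$ share a point, then they all contain the start time of the last of them in the list. This gives the following criterion.

\begin{lemma}\label{lem:feas}
A schedule is feasible if and only if, for every job $l$ and every pool $i$ that it needs, fewer than $B_i$ jobs $j$ before $l$ in the list satisfy $t_j+q_{ij}>t_l$.
\end{lemma}

Hence feasibility is preserved if a job and all later jobs in the list are delayed by the same amount. If all holding times are multiples of $u$, it is also preserved by rounding the start times down to multiples of $u$.

Throughout, $\eps\leq1/10$ is the reciprocal of a positive integer, and constants in $O(\cdot)$ depend at most on $r$.

In our model a job with $s_j=0$ needs no server, whereas in \cite{BCG14,ZCCC17} the condition of Lemma \ref{lem:feas} is imposed on such jobs too. To treat that convention, add $\eps/n$ to every $s_j$, solve the new instance, and round the start times down to integers. The result satisfies the stricter condition. Delaying the $l$-th job of an optimal list by $(l-1)\eps/n$ shows that the optimum grows by at most $\eps$. So a PTAS for our model gives one for the other convention.

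The \emph{weight} of job $j$ is $w_j=\sum_i q_{ij}/B_i$, and $w(J)=\sum_{j\in J}w_j$. If $J$ fits in length $C$, then $w(J)\leq rC$. The next lemma is the usual list scheduling bound, cf.\ \cite{GG75}.

\begin{lemma}\label{lem:list}
For any set $J$ of jobs, a feasible schedule with all start times at most $w(J)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Take the jobs in any order. Start each one at the first moment, not before its predecessor, at which every pool it needs has a free unit. At any time before the last start some pool is full, and pool $i$ is full for a total time of at most $\sum_{j}q_{ij}/B_i$.
\end{proof}

A \emph{partial schedule} of $J$ is a feasible schedule of a subset of $J$. Its \emph{span} is its largest start time, or $0$ if it is empty. Its \emph{cost} is its span plus the weight of the omitted jobs. Let $\Phi(J)$ be the minimum cost. Directly from the definition,
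\begin{equation}\label{eq:phi}
\Phi(J)\leq w(J),\qquad \Phi(J')\leq\Phi(J)+w(J'\setminus J).
\end{equation}
Applying Lemma \ref{lem:list} to the omitted jobs, after all other holdings have ended, gives the following.

\begin{lemma}\label{lem:complete}
If no holding time exceeds $\theta$, then a partial schedule of cost $\phi$ can be extended in polynomial time to a feasible schedule of all jobs inside $[0,\phi+2\theta]$.
\end{lemma}

\section{A dynamic program on a sample of the jobs}
In this section the number $r$ of pools is any constant, and the capacities are part of the input.

\begin{theorem}\label{thm:core}
For fixed $r$ and $\eps$, a partial schedule of $J$ with cost at most $\Phi(J)+O(\eps)w(J)$ can be found in deterministic polynomial time. In particular, if $J$ fits in length $C$ and no holding time exceeds $\theta$, one can find a feasible schedule of $J$ inside $[0,(1+O(\eps))C+2\theta]$.
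\end{theorem}

We begin by rounding the jobs. Fix a number $W>0$, put $u=\eps^3W/n$, and consider the grid
$$\{\,u\,a\,2^b:\ a\in\{1/\eps,\ldots,2/\eps\},\ b\in\{0,1,2,\ldots\}\,\}.$$
For a job with $w_j\leq W$ let $\bar w_j=w_j+W/n$. If the job needs pool $i$, let
$$q'_{ij}=\max\{q_{ij},\ \eps^2B_i\bar w_j\},$$
and let $\hat q_{ij}$ be the least grid point that is at least $q'_{ij}$. Since $q'_{ij}\geq u/\eps$, we have $\hat q_{ij}\leq(1+\eps)q'_{ij}$. Zero holding times remain zero. The vector $(\hat q_{ij})_i$ is the \emph{type} of the job. We write $\hat w_j$ for the weight of the rounded job and $\hat J$ for the rounded version of a set $J$.

For every needed pool, $\eps^2\bar w_j\leq\hat q_{ij}/B_i\leq2\bar w_j$. Thus $\hat w_j\leq 2r\bar w_j$, and for every needed pool
\begin{equation}\label{eq:balance}
\frac{\hat q_{ij}}{B_i}\geq\frac{\eps^2}{2r}\,\hat w_j,\qquad \hat q_{ij}\in\{u,2u,\ldots,4nW\}.
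\end{equation}
The numbers $\bar w_j$ lie in $[W/n,2W]$, which is covered by $O(\log n)$ ranges $[x,2x)$. Within one range, each $\hat q_{ij}$ has $O(\eps^{-1}\log\eps^{-1})$ possible values. So the number of types is at most some $d=\eps^{-O(1)}\log n$.

\begin{lemma}\label{lem:round}
If $w(J)\leq W$, then $w(\hat J)\leq4rW$ and $\Phi(\hat J)\leq\Phi(J)+O(\eps)W$.
\end{lemma}
\begin{proof}
We have $\sum_{j\in J}\bar w_j\leq2W$, which gives the first claim. Also $w_j\leq\hat w_j\leq(1+\eps)(w_j+r\eps^2\bar w_j)$, so rounding adds $O(\eps)W$ to the weight of any subset of $J$.

Take a partial schedule of cost $\Phi(J)$. We change the holding times from $q$ to $q'$, one pool at a time. Call a holding in the current pool $i$ \emph{light} if $q'_{ij}>q_{ij}$. The new lengths of the light holdings sum to at most $2\eps^2B_iW$.

Suppose $B_i<1/\eps$. For each light holding, delay all later jobs in the list by its new length. The schedule is feasible by Lemma \ref{lem:feas}, and the total delay is at most $2\eps W$.

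Suppose $B_i\geq1/\eps$, and let $g=\lceil\eps B_i\rceil\leq2\eps B_i$. Assign the holdings in pool $i$ to units. Choose the $g$ units whose jobs have the least total weight, and omit these jobs. They weigh at most $2\eps W$. The remaining light holdings, with their new lengths, are transferred to these $g$ units as follows. Go through the list, and whenever a job with a light holding finds all $g$ units busy, delay it and all later jobs until one is free. The waiting periods are disjoint, and all $g$ units are busy during them. So the total delay is at most $2\eps^2B_iW/g\leq2\eps W$.

After all pools have been treated, the span is $O(W)$ by (\ref{eq:phi}). Multiplying the start times by $1+\eps$ gives a partial schedule of $\hat J$ with the claimed cost.
\end{proof}

For the rest of this section let $W=w(J)$; the case $w(J)=0$ is trivial. For each type $\tau$ occurring in $\hat J$, let $B_\tau$ be the number of its jobs, and let $\hat q_{i\tau}$ and $\hat w_\tau$ be their holding times and weight. An \emph{index} $\alpha$ is a pool or such a type. Put $M=2r\eps^{-6}$ and
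$$
(\rho_\alpha,b_\alpha)=\begin{cases}(1,\ B_\alpha)&\text{if }B_\alpha\leq M,\\ (M/B_\alpha,\ (1-\eps)M)&\text{if }B_\alpha>M.\end{cases}
$$
In both cases $b_\alpha\leq\rho_\alpha B_\alpha\leq M$.

Consider the following one-player game, which begins at time $0$ and has at most $n$ moves. The player may stop at any point. In a move $(x,\tau)$, the player waits for a time $x\in\{0,u,\ldots,4rW\}$, starts a job of type $\tau$, and gains $\hat w_\tau-x$. Then, for $\alpha=\tau$ and for each pool $\alpha$ that it needs, the job independently receives an \emph{$\alpha$-mark} with probability $\rho_\alpha$. The move is \emph{legal} if
\begin{itemize}
\item fewer than $b_\tau$ earlier jobs have a $\tau$-mark, and
\item for each pool $i$ that the job needs, fewer than $b_i$ earlier jobs with an $i$-mark still hold pool $i$ when it starts.
\end{itemize}
Unmarked jobs are not counted. A play may therefore overload a pool or start more than $B_\tau$ jobs of type $\tau$.

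A state $z$ records the number of moves made, the number of $\tau$-marks for each $\tau$, and, for each pool $i$, the multiset of positive remaining holding times of the $i$-marked jobs. By (\ref{eq:balance}), the number of states is at most
$$(n+1)(M+1)^d(4n^2/\eps^3+1)^{rM}=n^{\eps^{-O(1)}}.$$
Let $f(z)$ be the largest expected future gain from state $z$, over all strategies. It is computed by backward induction.

\textbf{Initialization:} $f(z)=0$ if $n$ moves have been made.

\textbf{Recursive function:} Otherwise, writing $z'$ for the random state after the move,
$$f(z)=\max\Big\{0,\ \max_{(x,\tau)\text{ legal}}\big(\hat w_\tau-x+\mathbb{E}f(z')\big)\Big\}.$$

\textbf{Objective value:} $f^*=f(z_0)$, where $z_0$ is the initial state.

Each move has at most $2^{r+1}$ outcomes. The probability of any sequence of outcomes is a multiple of $(\prod_\alpha B_\alpha)^{-n}$, so all numbers have polynomial length. The next two lemmas compare $f^*$ with real schedules.

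\begin{lemma}\label{lem:forward}
$f^*\geq w(\hat J)-\Phi(\hat J)-3\eps\,w(\hat J)$.
\end{lemma}
\begin{proof}
Take a partial schedule of cost $\Phi(\hat J)$ whose start times are multiples of $u$. Its span is at most $w(\hat J)\leq4rW$. The player selects each of its jobs independently with probability $1-2\eps$. Going through the list, the player starts each selected job at its scheduled time, provided that this is legal.

For the analysis, draw the marks of all jobs in advance. Fix a job $l$, and let $\alpha$ be its type or a pool that it needs. Fewer than $B_\alpha$ earlier jobs of the list can count towards the limit $b_\alpha$ at time $t_l$; for a pool this is Lemma \ref{lem:feas}. Thus $\alpha$ never blocks $l$ if $B_\alpha\leq M$. If $B_\alpha>M$, the number of these jobs that are both selected and $\alpha$-marked is binomial, with mean at most $(1-2\eps)M$ and variance at most $M$. By Chebyshev's inequality, it reaches $(1-\eps)M$ with probability at most $1/(\eps^2M)\leq\eps/(r+1)$.

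Hence each job of the schedule is started with probability at least $1-3\eps$. The total waiting time is at most the span, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:backward}
A partial schedule of $\hat J$ with cost at most $\big((1+2\eps)w(\hat J)-f^*\big)/(1-\eps)$ can be found in deterministic polynomial time.
\end{lemma}
\begin{proof}
At any stage of a play, let $G$ be the gain so far. Let $L_i(t)$ be the load of all started jobs and $Y_i(t)$ the load of those with an $i$-mark. Let $N_\tau$ be the number of started jobs of type $\tau$ and $Y_\tau$ the number of $\tau$-marks. Legality gives $Y_i(t)\leq b_i$ and $Y_\tau\leq b_\tau$. Define
$$
D=\sum_i\int_0^\infty\big(\rho_iL_i(t)-Y_i(t)\big)^2dt+\sum_\tau B_\tau\hat w_\tau(\rho_\tau N_\tau-Y_\tau)^2,\qquad
\Gamma=\sum_\tau\frac{\hat w_\tau Y_\tau}{\rho_\tau}.
$$
Since $b_\tau\leq\rho_\tau B_\tau$, we always have $\Gamma\leq w(\hat J)$.

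Suppose a job of type $\tau$ is started, and condition on the past. The expected increase of $\Gamma$ is $\hat w_\tau$. Each difference that is squared in $D$ changes by a random variable of mean zero, so the expected increase of $D$ is
$$\sum_i\rho_i(1-\rho_i)\hat q_{i\tau}+B_\tau\hat w_\tau\rho_\tau(1-\rho_\tau)\leq2M\hat w_\tau.$$
Consequently, under a move attaining $f(z)$, the quantity
$$\Psi=G+f(z)-\frac{\eps}{M}D+2\eps\Gamma$$
does not decrease in expectation. As long as $f(z)>0$, we make such a move and \emph{choose} an outcome of positive probability for which $\Psi$ does not decrease. Initially $\Psi=f^*$, and finally $f(z)=0$. Hence the resulting play satisfies
\begin{equation}\label{eq:play}
G-\frac{\eps}{M}D\geq f^*-2\eps\,w(\hat J).
\end{equation}

We now repair this play. Let $X_i=\{t:L_i(t)>B_i\}$, which is empty if $B_i\leq M$. For $t\in X_i$ we have $\rho_iL_i(t)>M$ and $Y_i(t)\leq(1-\eps)M$. So $\rho_iL_i(t)-Y_i(t)\geq\eps\rho_iL_i(t)$, and the square of this difference is at least $\eps^2M^2L_i(t)/B_i$. The same calculation applies to a type with $N_\tau>B_\tau$. Therefore
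\begin{equation}\label{eq:overload}
\sum_i\frac1{B_i}\int_{X_i}L_i(t)\,dt+\sum_{\tau:N_\tau>B_\tau}N_\tau\hat w_\tau\leq\frac{D}{\eps^2M^2}.
\end{equation}
Delete all jobs of the types with $N_\tau>B_\tau$. Also delete each job that, for some pool $i$ it needs, has at least an $\eps$ fraction of its holding inside $X_i$. By (\ref{eq:balance}), a deleted job of type $\tau$ contributes at least $\eps^3\hat w_\tau/(2r)$ to the left side of (\ref{eq:overload}). So the deleted weight is at most $2rD/(\eps^5M^2)=\eps D/M$.

At most $B_\tau$ jobs of each type remain, so they can be identified with jobs of $\hat J$. Now $G$ is the weight of the started jobs minus the last start time. By (\ref{eq:play}), the span of the remaining jobs plus the weight of the rest of $\hat J$ is at most $(1+2\eps)w(\hat J)-f^*$.

We claim that the remaining schedule is feasible if all holding times are multiplied by $1-\eps$. Otherwise, $B_i+1$ shortened holdings in some pool $i$ contain a common point $t$. Let $q$ be the least of their full lengths. All $B_i+1$ full holdings contain $[t,t+\eps q)$, so this interval lies in $X_i$. Then the job whose holding has length $q$ was deleted, a contradiction. Thus dividing the start times by $1-\eps$ gives a schedule that is feasible with the full holding times.
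\end{proof}

Lemmas \ref{lem:round}, \ref{lem:forward} and \ref{lem:backward} give a partial schedule of $\hat J$ with cost at most
$$\frac{\Phi(\hat J)+5\eps\,w(\hat J)}{1-\eps}\leq\Phi(J)+O(\eps)w(J).$$
Since $q_{ij}\leq\hat q_{ij}$, it is a partial schedule of $J$ with no greater cost. The second statement of Theorem \ref{thm:core} follows from $\Phi(J)\leq C$, $w(J)\leq rC$ and Lemma \ref{lem:complete}.

\section{Dividing a schedule into a constant number of cells}
We return to the server problem. Jobs with $q_j=0$ can start at time $0$, so we assume that all $q_j>0$.

A \emph{plan} consists of \emph{cells} $1,\ldots,K$, with lengths $T_c\geq0$ and thresholds $\theta_c\geq0$, and an assignment of each job $j$ to a cell $c(j)$. A holding of a job in cell $c$ is \emph{local} if its length is at most $\theta_c$. A holding of length $q>\theta_c$ instead \emph{reserves} one unit of its pool in each of the cells $c,\ldots,e$. Here $e$ is the least index with $T_{c+1}+\cdots+T_e\geq q$, and $e=K$ if there is no such index.

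Let $B_{ic}$ be $B_i$ minus the number of units of pool $i$ reserved in cell $c$. The \emph{local instance} $J_c$ has capacities $B_{ic}$ and consists of the jobs of cell $c$, with their nonlocal holding times replaced by zero. We require of a plan that all $B_{ic}\geq0$ and that each $J_c$ fits in length $T_c$. Write
$$E_c=\sum_{c'\leq c}(T_{c'}+2\theta_{c'}).$$

\begin{theorem}\label{thm:plan}
Let a feasible schedule for the server problem have start times $t_j\leq T$, where $T>0$. Then there is a plan with $K\leq K_0=\eps^{-O(1/\eps)}$ cells such that $E_K=O(T)$ and $E_{c(j)}\leq t_j+O(\eps)T$ for every job $j$.
\end{theorem}

We scale time so that $T=1$. The first step removes the holdings of intermediate length. Suppose that an interval $[0,H)$ containing all start times of a schedule is partitioned into half-open intervals $Z$, called \emph{zones}, with thresholds $\theta_Z$. A holding starting in $Z$ is \emph{short} if its length is at most $\theta_Z$, and \emph{long} otherwise. The zones \emph{separate} the schedule if each long holding has length at least $|Z'|/\eps$ for every zone $Z'$ that it meets.

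\begin{lemma}\label{lem:zones}
There is a feasible schedule with start times $t'_j\leq t_j+O(\eps)$ that is separated by at most $\eps^{-O(1/\eps)}$ zones. Each zone has length $O(\eps)$, and we have $H=O(1)$ and $\sum_Z\theta_Z=O(\eps^2)$.
\end{lemma}
\begin{proof}
Fix an assignment of the jobs to machines, and multiply all start times by $1+2\eps$. They now lie in $[0,2)$. Call job $j$ \emph{big} if $q_j>\eps^2$. After a big job, its machine is idle for more than $2\eps^3$. Cut $[0,2)$ into $2\eps^{-3}$ half-open \emph{blocks} of length $\eps^3$.

In each block $I$, choose a time $y_I$ at which the number of running setups longer than $\eps^4$ is smallest, and write this number as $k-\kappa_I$. Of the setups of length at most $\eps^4$ that start in $I$, no more than $\kappa_I$ ever run together. Their total length is therefore at most $2\eps^3\kappa_I$.

Give each job that is not big the \emph{price} $w_j$. These jobs lie in $[0,3)$, so their prices sum to at most $6$. Give a big job that starts in $I$ and has $0<s_j\leq\eps^4$ the price $s_j/\kappa_I$. These prices sum to at most $4$. All other jobs have price zero.

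Let $\sigma=\eps^{3a}$, where $a\in\{2,\ldots,1/\eps+1\}$. Call job $j$ \emph{medium} if $s_j$ or $q_j$ lies in $(\eps^3\sigma,\sigma]$. A big job is \emph{moved} if it is medium, in which case $0<s_j\leq\sigma\leq\eps^6$. A job that is not big is \emph{removed} if it is medium, or if the next big job on its machine is medium. Any one job is moved or removed for at most three values of $a$. We can thus fix $a$ so that the moved and removed jobs have total price at most $30\eps$. The schedule is changed in three steps.

(a) Take out the removed jobs, and reset the start time of each moved job of block $I$ to $y_I$. We check that the jobs on each machine stay in order and do not overlap. Let $j$ and $l$ be consecutive remaining jobs on a machine. If $j$ is big, the gap between them exceeded $2\eps^3$, and each has been shifted by less than $\eps^3$. If $j$ is not big, neither has been shifted, because $j$ would have been removed if $l$ were moved.

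(b) For each block $I$ with moved jobs, let $V_I$ be their total price. At time $y_I$ insert a \emph{pause} of length $\eps^4$, followed by a \emph{window} of length $V_I+\sigma$. Start the moved jobs of $I$ in this window, by applying Lemma \ref{lem:list} to their setups and $\kappa_I$ servers. Their setups end within the window. All other jobs that start at or after $y_I$ are delayed by the inserted length.

Of two jobs on the same machine, the later one is delayed at least as much as the earlier one, so the machines remain feasible. The setups of the unmoved jobs are feasible among themselves by Lemma \ref{lem:feas}. No unmoved job starts in a pause or a window. Hence a holding of an unmoved job that meets the window of $I$ is longer than $\eps^4$, and it contained $y_I$ before the insertions. At most $k-\kappa_I$ setups have this property, so the servers are feasible as well.

(c) Delay the whole schedule by $30\eps+\eps^2$. By Lemma \ref{lem:list}, the removed jobs fit in the resulting initial interval.

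The total inserted length is $O(\eps)$. So $t'_j\leq t_j+O(\eps)$, and $[0,2)$ has grown to an interval $[0,H)$ with $H=O(1)$. Let the initial interval be one zone, with threshold $\eps^2$. Cut the windows into $O(\eps^{-4})$ zones of length at most $\eps^5$, with threshold $\sigma$. Cut the rest of $[0,H)$ into $O(1/(\eps\sigma))$ zones of length at most $\eps\sigma$, with threshold $\eps^3\sigma$. The thresholds sum to $O(\eps^2)$.

No long holding meets the initial zone. A long holding of a moved job is its machine holding, which is longer than $\eps^2$. Any other long holding belongs to a job that is not medium, so it is longer than $\sigma$. If it meets a window, it is longer than $\eps^4$. Thus the zones separate the schedule.
\end{proof}

Inside a zone, the number of machines available to short jobs may still fall by an unbounded factor as long jobs start. The next lemma deals with this by emptying a small fraction of the machines.

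\begin{lemma}\label{lem:cells}
From a feasible schedule separated by zones one obtains a plan in which the zones, in order, are each replaced by $O(1/\eps)$ consecutive cells. The jobs starting in $Z$ are assigned to the cells of $Z$, and these cells satisfy
$$\sum_c(T_c+2\theta_c)\leq(1+O(\eps))|Z|+O(\theta_Z/\eps).$$
\end{lemma}
\begin{proof}
Fix an assignment of the holdings to servers and machines. All cells of $Z$ get the threshold $\theta_Z$, so the local holdings are exactly the short ones. We will make the total length of the cells of $Z$ at least $|Z|/(1-2\eps)$.

Say that a long holding \emph{crosses} a zone if it starts in an earlier zone and contains that zone. A long holding of length $q$ has at most $\eps q$ of its length in any one zone. If it ends before $H$, the zones it crosses therefore have total length at least $(1-2\eps)q$, and their cells have total length at least $q$. Otherwise it crosses all later zones. In both cases, it reserves units only in cells of its own zone and of zones that it crosses.

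Now fix $Z$ and write $\theta=\theta_Z$. Let $\kappa$ and $\mu$ be the numbers of servers and machines not occupied by holdings that cross $Z$. The jobs starting in $Z$ use only these units. Since $s_j\leq q_j$, each such job is of one of three kinds:
$$\text{\emph{small}: } q_j\leq\theta;\qquad \text{\emph{mixed}: } s_j\leq\theta<q_j;\qquad \text{\emph{large}: } \theta<s_j.$$
A long holding starting in $Z$ lasts beyond the end of $Z$. So the mixed and large jobs use distinct machines, and the large jobs use distinct servers. This gives $B_{ic}\geq0$ for all cells of $Z$, however the jobs are distributed among them.

Give a small job the price $s_j/\kappa+q_j/\mu$, a mixed job the price $s_j/\kappa$, and a large job the price zero, where $0/0=0$. The prices sum to at most $2(|Z|+\theta)$. Let $g$ be the number of mixed jobs and let $\ell=\lfloor\eps g\rfloor$. Among the $g$ machines of the mixed jobs, choose the $\ell$ on which the jobs starting in $Z$ have the least total price. Call these machines \emph{spare}. Their jobs have total price at most $V=2\eps(|Z|+\theta)$.

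List the small and mixed jobs of the other machines by start time. Every $(\ell+1)$-th mixed job in this list forms a group by itself. These jobs cut the rest of the list into runs, which form the other groups. There are at most $2/\eps+1$ groups, and each run contains at most $\ell$ mixed jobs. The cells of $Z$ are, in order:
\begin{itemize}
\item[(1)] a cell of length $V+\theta$ for the small jobs of the spare machines;
\item[(2)] a cell for each group, in list order, whose length is $\theta$ plus the difference between the last and first start times in the group;
\item[(3)] a cell of length $V+\theta$ for the mixed jobs of the spare machines;
\item[(4)] a cell for the large jobs, with the least nonnegative length that brings the total to at least $|Z|/(1-2\eps)$.
\end{itemize}
These lengths satisfy the stated bound. It remains to show that each local instance fits in its cell.

Cell (4) has no local holdings. All earlier cells have at least $\kappa$ unreserved servers. Cell (1) has at least $\mu$ unreserved machines, and cell (3) has no local machine holdings. So Lemma \ref{lem:list} settles cells (1) and (3).

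In a cell of kind (2), keep the relative start times. The setups then use at most $\kappa$ servers. Only small jobs have local machine holdings, so we need only consider a run. Let $x$ be the number of mixed jobs in earlier groups. At least $\mu-x-\ell$ machines are unreserved in the cell of the run. In the given schedule, the small jobs of the run avoid the $\ell$ spare machines. They also avoid the machines of those $x$ mixed jobs, which are not spare and stay busy until the end of $Z$. Hence they use at most $\mu-x-\ell$ machines, as required.
\end{proof}

Apply Lemma \ref{lem:cells} to the schedule of Lemma \ref{lem:zones}. Summing over the zones up to the one that contains $t'_j$ gives
$$E_{c(j)}\leq(1+O(\eps))(t'_j+O(\eps))+O(1/\eps)\sum_Z\theta_Z\leq t_j+O(\eps).$$
Summing over all zones gives $E_K=O(1)$. This proves Theorem \ref{thm:plan}.

\section{A PTAS for arbitrary $k$ and $B$}

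\begin{theorem}\label{thm:ptas}
The server problem has a deterministic PTAS when $k$ and $B$ are part of the input. Its running time is $n^{\eps^{-O(1/\eps)}}$ times a polynomial in the input length. In particular, $P,S||C_{\max}$ has a PTAS, and so does scheduling with time restrictions and job-dependent renewal times.
\end{theorem}

We describe a procedure that takes an integer $T\geq1$ and, whenever $T\geq OPT$, returns a schedule of value at most $(1+O(\eps))T$.

Suppose $T\geq OPT$, and apply Theorem \ref{thm:plan} to an optimal schedule. Round each $T_c$ up to a positive multiple of $\eps T/K_0$, which can only shorten reservations. Round each $\theta_c$ down to the nearest number that is zero or a holding time of the instance, which keeps the same holdings local. We obtain a plan, called the \emph{target plan}, such that for an absolute constant $\gamma$,
\begin{equation}\label{eq:target}
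E_K\leq\gamma T,\qquad E_{c(j)}+h_j\leq(1+\gamma\eps)T\quad\text{for all }j.
\end{equation}
The procedure guesses enough about the target plan to imitate it. It tries every possible guess and keeps the best schedule found.

\textbf{Step 1: cells and capacities.} Guess $K$ and all $T_c$ and $\theta_c$. These determine the \emph{signature} that job $j$ would have in cell $c$. For each of the two pools, the signature says either that the holding is local or in which cell its reservation ends. A cell has at most $(K+1)^2$ signatures. Guess the number $n_{c\pi}$ of jobs of signature $\pi$ in each cell $c$. These numbers determine the capacities $B_{ic}$. Discard the guess if one of them is negative.

\textbf{Step 2: class weights.} In cell $c$, all weights refer to the local holding times and the capacities $B_{ic}$. Put $W_c=2T_c$, so that $w(J_c)\leq W_c$ in the target plan. Job $j$ is \emph{eligible} for cell $c$ if $E_c+h_j\leq(1+\gamma\eps)T$, it has no positive local holding time in a pool with $B_{ic}=0$, and its weight is at most $W_c$. In the target plan, every job is eligible for its own cell.

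Round the eligible jobs of cell $c$ as in Section 3, with $W=W_c$. The \emph{class} of such a job is the pair formed by its signature and its type. A cell has at most $\Delta=d(K+1)^2$ classes. Put $\delta_c=\eps W_c/\Delta$. For each class $\chi$, guess the least integer $a_{c\chi}$ such that the jobs of class $\chi$ in $\hat J_c$ weigh at most $a_{c\chi}\delta_c$. Lemma \ref{lem:round} gives $w(\hat J_c)\leq8W_c$, so $\sum_\chi a_{c\chi}\leq9\Delta/\eps$. Hence there are at most $2^{10\Delta/\eps}$ possibilities for each cell.

\textbf{Step 3: assignment.} Assign every job to a cell for which it is eligible, subject to two conditions. Cell $c$ receives at most $n_{c\pi}$ jobs of signature $\pi$, and its jobs of class $\chi$ have rounded weight at most $a_{c\chi}\delta_c$. Jobs of one class have equal rounded weights, so the second condition is a bound on their number. Since classes refine signatures, this is an integral flow problem in the network
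$$\text{source}\to\text{jobs}\to(\text{cell, class})\to(\text{cell, signature})\to\text{sink}.$$
Discard the guess if there is no solution. Otherwise let $J'_c$ be the resulting local instances, with the guessed capacities $B_{ic}$.

\textbf{Step 4: scheduling.} Schedule each $J'_c$ by Theorem \ref{thm:core} and Lemma \ref{lem:complete}. Let $T'_c$ be the larger of $T_c$ and the length of this schedule. Place these schedules in consecutive intervals of lengths $T'_1,\ldots,T'_K$, and restore the nonlocal holding times.

\begin{lemma}\label{lem:final}
Every schedule produced in Step 4 is feasible. If $T\geq OPT$, one of them has value at most $(1+O(\eps))T$.
\end{lemma}
\begin{proof}
Consider a nonlocal holding that reserves cells $c,\ldots,e$. It starts within the interval of cell $c$. If $e<K$, it ends no later than the interval of cell $e$, because $T'_{c'}\geq T_{c'}$ for all $c'$. So during the interval of any cell $c'$, at most $B_i-B_{ic'}$ nonlocal holdings and at most $B_{ic'}$ local holdings run in pool $i$. After the last interval, only holdings with a reservation in cell $K$ run. This proves feasibility.

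Now take the guess that describes the target plan. The assignment of that plan solves the flow problem, so the guess is not discarded. In each class, the weight of $\hat J'_c$ exceeds that of $\hat J_c$ by at most $\delta_c$. The rounded jobs of a class are identical. Hence, apart from jobs of total weight at most $\Delta\delta_c=\eps W_c$, the set $\hat J'_c$ is a copy of a subset of $\hat J_c$. By (\ref{eq:phi}) and Lemma \ref{lem:round}, we get $w(J'_c)=O(T_c)$ and
$$\Phi(J'_c)\leq\Phi(\hat J'_c)\leq\Phi(\hat J_c)+\eps W_c\leq\Phi(J_c)+O(\eps)W_c\leq(1+O(\eps))T_c.$$
Therefore $T'_c\leq(1+O(\eps))T_c+2\theta_c$. By (\ref{eq:target}), a job assigned to cell $c$ starts no later than $(1+O(\eps))E_c\leq E_c+O(\eps)T$. Since the job is eligible for $c$, the claimed bound follows.
\end{proof}

As $K\leq\eps^{-O(1/\eps)}$ and $\Delta\leq\eps^{-O(1/\eps)}\log n$, there are $n^{\eps^{-O(1/\eps)}}$ guesses. Each takes time $n^{\eps^{-O(1)}}$ times a polynomial in the input length.

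It remains to choose $T$. Start times can be rounded down to integers, so $OPT$ is an integer between $0$ and $\sum_jq_j+\max_jh_j$. The case $OPT=0$ is recognized by starting all jobs at time $0$. Otherwise, say that $T$ succeeds if the procedure meets the bound of Lemma \ref{lem:final}. Every $T\geq OPT$ succeeds. Binary search finds a successful $T$ such that $T=1$ or $T-1$ does not succeed, and then $T\leq OPT$. Dividing $\eps$ by a suitable constant completes the proof of Theorem \ref{thm:ptas}.

\section{Conclusion}
We have shown that scheduling with time restrictions has a PTAS even when the renewal times depend on the jobs and any number of processors share any number of resource units. This gives a PTAS for the makespan on identical parallel machines with common setup servers. The exponent of the running time depends on $\eps$, and we do not know whether there is an efficient PTAS, as there is for one processor and a common renewal time \cite{JL21}. The dynamic program works for any fixed number of pools, but the structure theorem uses that there are two pools and that $s_j\leq q_j$. Whether the additive term in Theorem \ref{thm:core} can be removed in general is a second open question.

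\end{document}
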